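\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\wto}{\rightharpoonup}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cconv}{\overline{\operatorname{conv}}}
\newcommand{\qede}{\hspace*{\fill}$\Diamond$\medskip}

\title{The Offsets of the Cyclic Douglas--Rachford Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A cyclic Douglas--Rachford iterate is the sum of its shadow on the current convex set and a normal vector, its offset. We determine when the offsets must converge. They converge in norm if the sets intersect, and weakly if the method of cyclic projections has a cycle. Without a cycle they converge in the plane, but can oscillate forever in $\R^3$. The shadows always track cyclic projections. As a result, the two methods converge in norm for exactly the same consistent problems. Yet there are two disjoint compact convex sets on which alternating projections terminate after two projections while the cyclic Douglas--Rachford method converges only weakly.
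\end{abstract}

\maketitle

\section{Preliminaries and Notation}

In this paper $C_1,\dots,C_N$, where $N\geq2$, are nonempty closed convex subsets of a real Hilbert space $\H$. Norm and weak convergence are written $\to$ and $\wto$. The problem of finding a point of $\bigcap_{i=1}^NC_i$ is \emph{consistent} if such a point exists. Indices of sets are read modulo $N$. For any sequence $(z_k)$ we put $z_n^i:=z_{(n-1)N+i}$, where $1\leq i\leq N$.

Borwein and Tam \cite{BT15} showed that the cyclic Douglas--Rachford method converges weakly exactly when the method of cyclic projections does, whether or not the problem is consistent. We study the vector which distinguishes the two methods, and find that the resemblance extends to norm convergence for consistent problems, but not for inconsistent ones.

\subsection{General Theory}
Let $C$ be nonempty, closed and convex, with nearest point projection $P_C$ and reflection $R_C:=2P_C-I$. A vector $u$ is \emph{normal} to $C$ at $p\in C$ if $\ip{u}{c-p}\leq0$ for all $c\in C$ or, equivalently, if $P_C(p+u)=p$. The \emph{Douglas--Rachford operator} of two such sets is $T_{C,D}:=\frac12(I+R_DR_C)$. Thus
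\begin{equation}\label{eq:T}
 T_{C,D}(p+u)=P_D(p-u)+u\quad\text{if $u$ is normal to $C$ at $p$.}
\end{equation}
The mappings $P_C$, $I-P_C$ and $T_{C,D}$ are nonexpansive \cite[Ch.~4]{BC11}.

\subsection{The Method of Cyclic Projections}
A \emph{projection orbit} is a sequence $(y_k)_{k\geq m}$, for some $m\geq1$, such that $y_m\in C_m$ and $y_k=P_{C_k}y_{k-1}$ for $k>m$. A \emph{cycle} is an $N$-periodic projection orbit $(c_k)_{k\geq1}$. We say that an orbit of either method \emph{converges cyclically} if each of its $N$ subsequences $(y_n^i)_n$ converges.

\begin{fact}[Projection orbits]\label{fact:proj}
Let $(y_k)$ be a projection orbit.
\begin{enumerate}[(a)]
\item If there is no cycle, then $\|y_k\|\to+\infty$. Otherwise $y_k-c_k\wto0$ for some cycle $(c_k)$.
\item If the problem is consistent, then every cycle is constant.
\item In all cases, $y_{k+N}-y_k\to0$.
\end{enumerate}
\end{fact}
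\begin{proof}
These are \cite[Th.~5.2.1]{BBL97}, \cite[Cor.~4.37]{BC11} and the main result of \cite{B03}, respectively.
\end{proof}

\subsection{The Cyclic Douglas--Rachford Method}
From an initial point $x_1\in\H$, the method of \cite{BT14} generates
$$x_{k+1}:=T_{C_k,C_{k+1}}x_k.$$
We call
$$p_k:=P_{C_k}x_k\quad\text{and}\quad u_k:=x_k-p_k$$
the \emph{shadow} and the \emph{offset} of $x_k$. By \eqref{eq:T}, if $u_1=0$ then all offsets vanish and $(x_k)$ is a projection orbit.

\begin{fact}[Borwein--Tam dichotomy]\label{fact:BT}
If there is no cycle, then $\|x_k\|\to+\infty$. Otherwise each sequence $(x_n^i)_n$ converges weakly.
\end{fact}
\begin{proof}
Combine \cite[Lem.~2.4 and Th.~2.8]{BT15} with Fact~\ref{fact:proj}(a).
\end{proof}

On the way to this result, Borwein and Tam prove that $\|u_k\|$ is nonincreasing and that $\sum_k\|u_{k+1}-u_k\|^2<\infty$ \cite[Lem.~2.5 and 2.6]{BT15}. Both properties hold even when the iterates escape to infinity. This suggests a question which does not seem to have been raised:
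\begin{center}
\emph{Do the offsets converge?}
\end{center}
Theorem~\ref{th:tri} gives the answer.

\begin{remark}[Earlier work]\label{rem:earlier}
For consistent problems, the method is known to converge in norm for affine subspaces \cite[Th.~4.1]{BT14}. It also does so when the operators $T_{C_i,C_{i+1}}$ and the family of their fixed point sets are boundedly regular \cite[Th.~7.11]{BNP15}; see \cite{BLT17} for rates. Hundal's example \cite{H04} shows that norm convergence can fail, as noted in \cite{ABT14}, but there the offsets are zero.

Shadows of \emph{fixed points} are compared with cycles in \cite{BT15} and, for a relaxed method, in \cite{DJL25}. For the classical iteration of a single operator $T_{C,D}$, weak convergence of the shadow \emph{sequence} is due to Svaiter \cite{S11} and, in the inconsistent case, to Bauschke and Moursi \cite{BM17}. That iteration can also fail to converge in norm \cite{BLW26}. \qede
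\end{remark}

\section{A Trichotomy Theorem}\label{sec:tri}

We treat the shadows first and then the offsets. For $k\geq2$ put
$$q_k:=P_{C_k}(p_{k-1}-u_{k-1}),\qquad h_k:=u_{k-1}-u_k,\qquad e_k:=p_{k-1}-p_k.$$
By \eqref{eq:T}, $p_k+u_k=q_k+u_{k-1}$. Hence $h_k=p_k-q_k$ and $(p_{k-1}-u_{k-1})-q_k=e_k-u_k$, so that
\begin{equation}\label{eq:normals}
 \ip{u_k}{p_k-c}\geq0\quad\text{and}\quad\ip{e_k-u_k}{q_k-c}\geq0\qquad\text{for all }c\in C_k.
\end{equation}
The first lemma restates the two properties quoted from \cite{BT15}.

\begin{lemma}\label{lem:mono}
The norms $\|u_k\|$ decrease to a limit $\ell\geq0$. The series $\sum\|h_k\|^2$ and $\sum\ip{u_k}{h_k}$ have nonnegative terms and converge.
\end{lemma}
\begin{proof}
Taking $c=q_k$ in \eqref{eq:normals} gives $\ip{u_k}{h_k}\geq0$. Now sum the identity
\begin{equation}\label{eq:unorm}
 \|u_{k-1}\|^2-\|u_k\|^2=\|h_k\|^2+2\ip{u_k}{h_k}.\qedhere
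\end{equation}
\end{proof}

\begin{lemma}\label{lem:compare}
Let $(y_k)_{k\geq m}$ be a projection orbit, and set
$$a_k:=p_k-y_k,\quad f_k:=a_{k-1}-a_k,\quad \nu_k:=y_{k-1}-y_k,\quad V_k:=\|a_k\|^2+\|u_k\|^2.$$
For $k>m$ and $c\in C_k$,
\begin{equation}\label{eq:key}
 \ip{u_k}{p_k-c}\leq\ip{u_k-f_k}{h_k}+\ip{f_k}{p_k-c}+\ip{\nu_k}{q_k-c}.
\end{equation}
Moreover, $(V_k)$ is nonincreasing, and the series $\sum\|f_k\|^2$, $\sum\ip{u_k}{a_k}$ and $\sum\ip{\nu_k}{y_k-q_k}$ have nonnegative terms and converge.
\end{lemma}
\begin{proof}
By the second inequality of \eqref{eq:normals},
$$\ip{u_k}{p_k-c}=\ip{u_k}{h_k}+\ip{u_k}{q_k-c}\leq\ip{u_k}{h_k}+\ip{e_k}{q_k-c}.$$
Since $e_k=f_k+\nu_k$ and $q_k=p_k-h_k$, this is \eqref{eq:key}. Take $c=y_k$, and use \eqref{eq:unorm} together with $2\ip{f_k}{a_k}=\|a_{k-1}\|^2-\|a_k\|^2-\|f_k\|^2$. We obtain
$$2\ip{u_k}{a_k}+2\ip{\nu_k}{y_k-q_k}+\|f_k+h_k\|^2\leq V_{k-1}-V_k.$$
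The vectors $u_k$ and $\nu_k$ are normal to $C_k$ at $p_k$ and $y_k$, respectively. So all three terms on the left are nonnegative, and hence summable. As $\sum\|h_k\|^2<\infty$, we also have $\sum\|f_k\|^2<\infty$.
\end{proof}

Part (a) of the next result says that the shadows form an \emph{almost-orbit} of the method of cyclic projections. The passage of convergence from orbits to almost-orbits is a known principle \cite{AP09}, whose short proof we include.

\begin{theorem}[Shadows track cyclic projections]\label{th:shadow}
\leavevmode
\begin{enumerate}[(a)]
\item The projection orbit with $y_m=p_m$ satisfies
$$\|p_k-y_k\|^2\leq\|u_m\|^2-\|u_k\|^2\quad\text{for all }k\geq m.$$
\item If a cycle exists, then there are a cycle $(c_k)$ and a vector $u$ such that
$$p_k-c_k\wto0,\qquad u_k\wto u,\qquad P_{C_i}(c_i+u)=c_i\ \text{ for all }i.$$
\item If every projection orbit converges cyclically in norm, then $p_k-c_k\to0$.
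\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is the inequality $V_k\leq V_m$. Denote the orbit in (a) by $(y^{(m)}_k)$, and put $\eps_m:=(\|u_m\|^2-\ell^2)^{1/2}$. Then $\eps_m\to0$ and
\begin{equation}\label{eq:almost}
 \|p_k-y_k^{(m)}\|\leq\eps_m\quad\text{for all }k\geq m.
\end{equation}
Suppose a cycle exists, and choose cycles $(c^{(m)}_k)$ with $y_k^{(m)}-c_k^{(m)}\wto0$. By \eqref{eq:almost} and weak lower semicontinuity of the norm, $\|c_k^{(m)}-c_k^{(m')}\|\leq\eps_m+\eps_{m'}$ for all $k$. These cycles therefore converge in norm to a cycle $(c_k)$, and $\|c_k^{(m)}-c_k\|\leq\eps_m$. For $k\geq m$, the vector $p_k-c_k$ is within $2\eps_m$ of $y_k^{(m)}-c_k^{(m)}$. As $m$ is arbitrary, this proves both $p_k-c_k\wto0$ and (c).

By Fact~\ref{fact:BT}, each $(u_n^i)_n$ now converges weakly. The $N$ limits coincide because $h_k\to0$; call their common value $u$. Finally, let $c\in C_i$ and $k\equiv i\pmod N$. Then
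$$\ip{u_k}{c-c_i}\leq\ip{u_k}{p_k-c_k}\to0$$
by \eqref{eq:normals} and Lemma~\ref{lem:compare} applied to $(c_k)$. So $u$ is normal to $C_i$ at $c_i$.
\end{proof}

The next lemma is the main step. Its handling of square-summable errors resembles that in the convergence proof of Boyle and Dykstra \cite{BD86}.

\begin{lemma}\label{lem:strong}
Let $(c_k)$ and $u$ be as in Theorem~\ref{th:shadow}(b), and put
$$\gamma_k:=\ip{c_{k-1}-c_k}{c_k-p_k}\geq0.$$
If $\sum\gamma_k<\infty$, then $u_k\to u$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:compare} with $y_k=c_k$. The numbers $\omega_k:=|\ip{u_k-f_k}{h_k}|$ are summable, by Lemmas~\ref{lem:mono} and~\ref{lem:compare}.

Let $t,k\geq2$ with $t\equiv k\pmod N$. Then $p_t,q_t\in C_k$ and $p_k-p_t=a_k-a_t$, while $\ip{\nu_k}{q_k-p_t}\leq\ip{\nu_k}{c_k-p_t}=\gamma_t$. Using \eqref{eq:normals} with $c=q_t$, and then \eqref{eq:key} with $c=p_t$, gives
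\begin{equation}\label{eq:pair}
 -\ip{u_k}{h_t}\leq\ip{u_k}{p_k-p_t}\leq\omega_k+\gamma_t+\ip{f_k}{a_k-a_t}.
\end{equation}
Write $U_n:=u_{nN}$ and $A_n:=a_{nN}$. For $n\geq2$, let $B_n:=\{(n-1)N+1,\dots,nN\}$ and
$$\Omega_n:=\sum_{k\in B_n}\omega_k,\qquad\Gamma_n:=\sum_{k\in B_n}\gamma_k,\qquad\rho_n:=\sum_{k\in B_n}\bigl(\|f_k\|+\|h_k\|\bigr).$$
The sequences $(\Omega_n)$, $(\Gamma_n)$ and $(\rho_n^2)$ are summable. If $k\in B_n$ and $t\in B_j$, then $\|u_k-U_n\|\leq\rho_n$ and $\|a_t-A_j\|\leq\rho_j$. If also $t\equiv k$, then \eqref{eq:pair} yields
$$-\ip{U_n}{h_t}\leq\omega_k+\gamma_t+\rho_n\|h_t\|+\rho_j\|f_k\|+\ip{f_k}{a_k-A_j}.$$
The last term is at most $\frac12\|a_{k-1}-A_j\|^2-\frac12\|a_k-A_j\|^2$. Adding over the $N$ congruent pairs $(k,t)\in B_n\times B_j$, we get
$$\ip{U_n}{U_j-U_{j-1}}\leq\Omega_n+\Gamma_j+2\rho_n\rho_j+\tfrac12\|A_{n-1}-A_j\|^2-\tfrac12\|A_n-A_j\|^2.$$

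Fix $m\geq1$ and sum over $m<j<n\leq M$. For each $j$, the last two terms telescope in $n$ to $-\frac12\|A_M-A_j\|^2\leq0$. Therefore
$$\frac1M\sum_{n=m+1}^M\ip{U_n}{U_{n-1}-U_m}\leq\frac1M\sum_{n=2}^Mn\Omega_n+\sum_{j>m}\Gamma_j+\frac1M\Bigl(\sum_{n=2}^M\rho_n\Bigr)^2.$$
Let $M\to\infty$. The first term on the right tends to zero by Kronecker's lemma. So does the third, by the Cauchy--Schwarz inequality applied to a tail of $(\rho_n)$. Since $U_n-U_{n-1}\to0$ and $U_n\wto u$, the left side tends to $\ell^2-\ip{u}{U_m}$. Thus
$$\ell^2-\ip{u}{U_m}\leq\sum_{j>m}\Gamma_j.$$
Letting $m\to\infty$ gives $\ell\leq\|u\|$. Hence $\lim_k\|u_k-u\|^2=\ell^2-\|u\|^2\leq0$.
\end{proof}

\begin{lemma}\label{lem:plane}
If $\dim\H\leq2$ and there is no cycle, then $(u_k)$ converges.
\end{lemma}
\begin{proof}
We first find a common recession direction. Let $(y_k)$ be a projection orbit, $\nu_k:=y_{k-1}-y_k$ and $z_k:=P_{C_k}0$. Since $\ip{\nu_k}{y_k-z_k}\geq0$,
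$$\|\nu_k+z_k\|^2\leq\|z_k\|^2+\|y_{k-1}\|^2-\|y_k\|^2.$$
As $\|y_k\|\to+\infty$, there are infinitely many $n$ with $\|y_{nN}\|\geq\|y_{(n-1)N}\|$. For these $n$, summation over the block $B_n$ defined above bounds the steps $\nu_k$, $k\in B_n$, independently of $n$. The corresponding points $y_{nN}$ thus stay at bounded distance from every $C_i$. A cluster point $r$ of their normalizations is then a unit vector with $C_i+r\subseteq C_i$ for all $i$.

Taking $c=p_k+r$ and $c=q_k+r$ in \eqref{eq:normals} gives $\ip{e_k}{r}\leq\ip{u_k}{r}\leq0$. By \eqref{eq:almost} and Fact~\ref{fact:proj}(c),
$$\sum_{k\in B_n}e_k=p_{(n-1)N}-p_{nN}\to0.$$
Hence $\ip{u_k}{r}\to0$. Every cluster point of $(u_k)$ is therefore orthogonal to $r$ and has norm $\ell$, so there are at most two. Since $(u_k)$ is bounded and $u_k-u_{k-1}\to0$, it converges.
\end{proof}

We can now answer our question. The convergent alternative of Fact~\ref{fact:BT} splits in two.

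\begin{theorem}[Offset trichotomy]\label{th:tri}
Each problem falls under exactly one of the following cases.
\begin{enumerate}[(a)]
\item The problem is consistent. Then, in norm,
$$u_k\to x_1-P_{L}x_1,$$
where $L$ is the closed affine hull of $\bigcup_{i=1}^NC_i$.
\item The problem is inconsistent and has a cycle. Then $(u_k)$ converges weakly. It need not converge in norm, even for two compact sets.
\item There is no cycle. Then $(u_k)$ converges if $\dim\H\leq2$. It need not converge for two sets in $\R^3$.
\end{enumerate}
\end{theorem}
\begin{proof}
The positive assertions in (b) and (c) are Theorem~\ref{th:shadow}(b) and Lemma~\ref{lem:plane}. The negative ones are Theorems~\ref{th:compact} and~\ref{th:R3} below.

In case (a), the cycle of Theorem~\ref{th:shadow}(b) has a constant value $\bar c$. Hence $\gamma_k=0$, and $u_k\to u$ by Lemma~\ref{lem:strong}. To identify $u$, let $c\in C_i$, and let $k\to\infty$ with $k\equiv i$. By \eqref{eq:normals}, and \eqref{eq:key} for the constant orbit,
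$$0\leq\ip{u_k}{p_k-c}\leq\ip{u_k-f_k}{h_k}+\ip{f_k}{p_k-c}\to0.$$
Thus $\ip{u}{\bar c-c}=0$, and so $u\perp L-\bar c$. On the other hand, $h_k\in C_k-C_k$ for every $k$, whence $x_1-u=p_1+\sum_{k\geq2}h_k\in L$. It follows that $x_1-u=P_Lx_1$.
\end{proof}

\begin{corollary}[Norm convergence for consistent problems]\label{cor:equiv}
For a consistent problem, the following are equivalent.
\begin{enumerate}[(a)]
\item Every projection orbit converges cyclically in norm.
\item Every cyclic Douglas--Rachford sequence converges cyclically in norm.
\end{enumerate}
In particular, both hold if one of the sets is compact.
\end{corollary}
\begin{proof}
Theorems~\ref{th:shadow}(c) and~\ref{th:tri}(a) show that (a) implies (b). Conversely, every projection orbit has a tail which is a cyclic Douglas--Rachford sequence. If $C_i$ is compact, then the weakly convergent sequence $(y_n^i)_n$ converges in norm, and (a) follows by continuity of the projections.
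\end{proof}

Thus every sufficient condition for norm convergence of cyclic projections on a consistent problem applies to the cyclic Douglas--Rachford method. The hypotheses on the operators $T_{C_i,C_{i+1}}$ and their fixed point sets in Remark~\ref{rem:earlier} are not needed.

\begin{remark}[A nonlinear von Neumann--Halperin theorem]
Suppose $C_i=M_i^\perp$ for closed subspaces $M_i$. Then $u_k=P_{M_k}(q_k+u_{k-1})=P_{M_k}u_{k-1}$ and $L^\perp=\bigcap_iM_i$. Theorem~\ref{th:tri}(a) becomes Halperin's theorem \cite{H62} that cyclic products of orthogonal projections converge strongly. Hundal's example rules out the direct extension of that theorem to convex sets. When the theorem is read as a statement about offsets, it extends to all intersecting closed convex sets. \qede
\end{remark}

\section{The Two Set Case}

For $N=2$ the cycles correspond to the \emph{best approximation pairs}, that is, to the minimizers of $\|c_1-c_2\|$ over $C_1\times C_2$ (see \cite[Sec.~3]{BT15}). We give one more positive result, and then the two examples which complete Theorem~\ref{th:tri}.

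\begin{theorem}[One affine set]\label{th:affine}
Suppose $N=2$, $C_1$ is affine, and a best approximation pair exists. Then $(u_k)$ converges in norm, and the equivalence in Corollary~\ref{cor:equiv} remains valid.
\end{theorem}
\begin{proof}
Let $(c_k)$ be as in Theorem~\ref{th:shadow}(b), and put $\nu:=c_1-c_2$. Then $\nu_k:=c_{k-1}-c_k=(-1)^k\nu$, and $\nu\perp C_1-C_1$. For odd $k$ we have $\ip{\nu}{h_k}=0$, so $\ip{\nu_k}{h_k}=\ip{\nu}{h_k}$ for every $k$. Hence
$$\gamma_k=\ip{\nu_k}{c_k-q_k}-\ip{\nu}{u_{k-1}-u_k}.$$
The first term is summable by Lemma~\ref{lem:compare}, and the second has bounded partial sums. Thus Lemma~\ref{lem:strong} applies. The equivalence follows as before.
\end{proof}

\subsection{Two Compact Sets}
We shall make the offsets trace a Hundal-type orbit, although the projection orbits of our sets are trivial. The sequence in the next lemma, with properties (a) and (b), is up to normalization that of Bauschke and Tung \cite{BaT26}. We reproduce their argument because we also need the estimate (c). Its role is to provide a cone with interior, a feature of Kopeck\'a's version \cite{K08} of Hundal's example.

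\begin{lemma}\label{lem:gauss}
There are vectors $(v_n)_{n\geq0}$ in the closed unit ball of $\ell^2$ and numbers $t_n\in\,]0,1]$, $n\geq1$, with the following properties.
\begin{enumerate}[(a)]
\item $t_n\to0$, $v_n\wto0$ and $\inf_n\|v_n\|>0$.
\item $\ip{v_{n-1}-v_n}{v_m}\leq t_nt_m$ for $m,n\geq1$, with equality if $m=n$.
\item $\|v_{n-1}-v_n\|\leq t_n$ for $n\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The curve $G(s):=e^{-s^2/2}(s^j/\sqrt{j!})_{j\geq0}$ satisfies $\ip{G(s)}{G(\sigma)}=e^{-(s-\sigma)^2/2}$, and $G(s)\wto0$ as $s\to\infty$. For $s\geq1$ put
$$\phi(s):=\exp(-e^s),\qquad\delta(s):=\frac{e^s\phi(s)^2}{1+\phi(s)^2},$$
and note that $e^s\phi(s)\leq e^{1-e}<1/5$. Let $s_0:=1$. By the intermediate value theorem we may choose $s_n>s_{n-1}$ with $s_n-\delta(s_n)=s_{n-1}$. Since $\delta$ is positive and continuous, $s_n\to\infty$. Set $b_n:=\phi(s_n)$ and $\delta_n:=\delta(s_n)$, so that $b_n\leq1/5$ and $\delta_n\leq b_n/5$. Define
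$$r_0:=1,\qquad r_n:=\frac{e^{-\delta_n^2/2}}{1+b_n^2}\,r_{n-1},\qquad v_n:=r_nG(s_n),\qquad t_n:=r_nb_n.$$

(a) We have $b_n^2\leq2\delta_ne^{-s_n}\leq2\int_{s_{n-1}}^{s_n}e^{-s}\,ds$. So $\sum b_n^2$ and $\sum\delta_n^2$ converge, and $(r_n)$ decreases to a positive limit.

(b) Put $z:=s_n-s_m$. The definitions give
\begin{equation}\label{eq:gauss}
 \ip{v_{n-1}-v_n}{v_m}=r_nr_me^{-z^2/2}\bigl[(1+b_n^2)e^{\delta_nz}-1\bigr],
\end{equation}
which equals $t_n^2$ if $m=n$. The function $F(s):=\log(1+b_n\phi(s))$ has $F'(s_n)=-\delta_n$. It is convex on $[1,\infty[$, because
$$F''(s)=\frac{e^sb_n\phi(s)}{(1+b_n\phi(s))^2}\bigl(e^s-1-b_n\phi(s)\bigr)>0.$$
Hence $F(s_m)\geq F(s_n)+\delta_nz$. In other words, the bracket in \eqref{eq:gauss} is at most $b_nb_m$.

(c) By the case of equality in (b),
\begin{align*}
\|v_{n-1}-v_n\|^2&=r_{n-1}^2-r_n^2-2t_n^2
 =r_n^2\bigl[(e^{\delta_n^2}-1)(1+b_n^2)^2+b_n^4\bigr]\\
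 &\leq r_n^2(8\delta_n^2+b_n^4)\leq t_n^2.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Failure of norm convergence]\label{th:compact}
In $\H=\ell^2\times\R$ there are a line segment $C_1$ and a compact convex set $C_2$, at distance $1$, with the following properties.
\begin{enumerate}[(a)]
\item $P_{C_1}$ is constant on $C_2$, and $P_{C_2}$ is constant on $C_1$.
\item For all $x_1$ in a nonempty open set, none of $(u_k)$, $(x_n^1)_n$ and $(x_n^2)_n$ converges in norm.
\end{enumerate}
\end{theorem}
\begin{proof}
With the sequences of Lemma~\ref{lem:gauss}, let
$$z_n:=(v_{n-1}-v_n,-t_n),\qquad C_1:=\{0\}\times[1,2],\qquad C_2:=\cconv\{0,z_1,z_2,\dots\}.$$
Since $z_n\to0$, the set $C_2$ is compact. Clearly
\begin{equation}\label{eq:P1}
 P_{C_1}(v,t)=(0,1)\quad\text{if }t\leq1.
\end{equation}
If $\|v\|\leq t$, then $\ip{(v,t)}{z_n}\leq0$ for all $n$ by Lemma~\ref{lem:gauss}(c). Thus
\begin{equation}\label{eq:P2}
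 P_{C_2}(v,t)=0\quad\text{if }\|v\|\leq t.
\end{equation}
These formulae prove (a) and show that the sets are at distance $1$.

Put $t_0:=0$ and $x_1:=(v_0,1)$. We claim that
$$x_n^1=(v_{n-1},1+t_{n-1}),\qquad x_n^2=(v_{n-1},0).$$
Suppose the first formula holds for some $n$. Then $x^1_n$ has offset $(v_{n-1},0)$ and reflection $(-v_{n-1},1+t_{n-1})$. The second formula follows from \eqref{eq:T} and \eqref{eq:P2}. Next, $x_n^2=z_n+(v_n,t_n)$, and Lemma~\ref{lem:gauss}(b) gives
$$\ip{(v_n,t_n)}{z_m}\leq0=\ip{(v_n,t_n)}{z_n}\quad\text{for all }m.$$
So $(v_n,t_n)$ is normal to $C_2$ at $z_n$. The reflection $z_n-(v_n,t_n)$ has last coordinate $-2t_n$. By \eqref{eq:T} and \eqref{eq:P1}, $x^1_{n+1}=(v_n,1+t_n)$, which proves the claim.

In particular, $u_n^1=(v_{n-1},0)$ does not converge in norm. Each mapping $x_1\mapsto u_k$ is nonexpansive, so the initial points for which $(u_k)$ is not Cauchy form an open set. For such points neither $(u_n^1)_n$ nor $(u_n^2)_n$ converges in norm, because $h_k\to0$. The shadows converge cyclically in norm by Theorem~\ref{th:shadow}(c), and (b) follows.
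\end{proof}

\begin{remark}[Sharpness of Theorem~\ref{th:affine}]
The affine set in Theorem~\ref{th:affine} cannot be replaced by a segment, as we have just seen. Nor can it be replaced by two affine sets. Indeed, take the compact set $C_2$ above, the point $\{(0,1)\}$ and the line $\{0\}\times\R$, in this order. By \eqref{eq:T}, one sweep of the method is
$$(v_{n-1},0)\mapsto(v_n,1+t_n)\mapsto(v_n,1)\mapsto(v_n,0),$$
and the offsets at the compact set are again $(v_n,t_n)$. \qede
\end{remark}

\subsection{Two Unbounded Sets in $\R^3$}
In the last example the iterates drift along the first axis, while the two sets turn the offset slowly back and forth. We construct an approximate orbit with summable errors, which true orbits must then follow.

Write $\R^3=\R\times\R^2$. For $s\geq10$ let
$$\theta(s):=\tfrac1{10}\sin(\log s),\qquad\xi:=(\cos\theta,\sin\theta),\qquad\tau:=(-\sin\theta,\cos\theta).$$
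For $\eps=\pm1$ put $d_\eps:=(0,\eps)$, $r_\eps:=(-1,2\eps)$ and
$$g_\eps(s):=\bigl(\eps s^{-1}-2\theta'(s)\bigr)\tau(s)+s^{-2}\xi(s).$$
Then $g_\eps(s)$ is a positive combination of $\eps\tau(s)$ and $\xi(s)$, and
\begin{equation}\label{eq:g}
 g_\eps^{(j)}(s)=O(s^{-1-j})\quad(j=0,1,2),\qquad g_1+g_{-1}=-4\xi'+2s^{-2}\xi.
\end{equation}
Given $S\geq10$, define
\begin{gather*}
 \alpha_\eps(s):=\bigl(s,\tfrac12d_\eps+e^{-s}r_\eps\bigr),\qquad
 \beta_\eps(s):=\alpha_\eps(s)+\bigl(0,e^{-s}g_\eps(s)\bigr),\\
 K_\eps:=\cconv\{\alpha_\eps(s),\beta_\eps(s):s\geq S\}.
\end{gather*}
Finally, for $v\in\R^2$ let
$$\eta_\eps(s,v):=e^{-s}\ip{r_\eps+g_\eps(s)-g_\eps'(s)}{v},\qquad X_\eps(s,v):=\beta_\eps(s)+(\eta_\eps(s,v),v).$$

\begin{lemma}\label{lem:normals}
If $S$ is large enough, the following hold for $s\geq S$ and $\eps=\pm1$.
\begin{enumerate}[(a)]
\item If $\|w+(1,\eps)\|\leq1/5$, then $(e^{-s}\ip{r_\eps}{w},w)$ is normal to $K_\eps$ at $\alpha_\eps(s)$.
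\item If $\|v-\xi(s)\|\leq s^{-2}$, then $(\eta_\eps(s,v),v)$ is normal to $K_\eps$ at $\beta_\eps(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to test each vector against $\alpha_\eps(\sigma)$ and $\beta_\eps(\sigma)$ for $\sigma\geq S$. Put $z:=\sigma-s$ and $\psi(z):=e^{-z}-1+z$, and note that $\psi(z)\geq\frac13\min\{z^2,|z|\}$.

(a) We have $\ip{r_\eps}{w}\leq-1+\sqrt5/5<0$. The inner product of the given vector with $\alpha_\eps(\sigma)-\alpha_\eps(s)$ is $e^{-s}\ip{r_\eps}{w}\psi(z)\leq0$. Both $\ip{w}{\xi(\sigma)}$ and $\ip{w}{\eps\tau(\sigma)}$ are at most $-\cos\frac1{10}+\sin\frac1{10}+\frac15<0$. Hence $\ip{w}{g_\eps(\sigma)}<0$, and replacing $\alpha_\eps(\sigma)$ by $\beta_\eps(\sigma)$ only decreases the inner product.

(b) As $\|v-(1,0)\|\leq1/5$, we have $\lambda:=-\ip{r_\eps}{v}\geq1/2$. The function $F(\sigma):=e^{-\sigma}\ip{r_\eps+g_\eps(\sigma)}{v}$ satisfies $F'(s)=-\eta_\eps(s,v)$ and
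$$F''(\sigma)=e^{-\sigma}\bigl(-\lambda+\ip{(g_\eps-2g_\eps'+g_\eps'')(\sigma)}{v}\bigr).$$
By \eqref{eq:g}, $F$ is concave on $[S,\infty[$ for large $S$. The inner product of the given vector with $\beta_\eps(\sigma)-\beta_\eps(s)$ is $F(\sigma)-F(s)-F'(s)z$, which is therefore nonpositive.

Its inner product with $\alpha_\eps(\sigma)-\beta_\eps(s)$ is $-e^{-s}[\lambda\psi(z)+\mu-\kappa z]$, where
$$\mu:=\ip{g_\eps(s)}{v}=s^{-2}+O(s^{-3}),\qquad\kappa:=\mu-\ip{g_\eps'(s)}{v}=O(s^{-2}),$$
uniformly in $v$. For large $S$ we have $|\kappa|\leq1/6$ and $\mu\geq\frac32\kappa^2$. If $|z|\geq1$, the bracket is at least $|z|/6-|\kappa z|\geq0$. If $|z|\leq1$, it is at least $z^2/6-\kappa z+\frac32\kappa^2=(z-3\kappa)^2/6\geq0$.
\end{proof}

Fix such an $S$.

\begin{lemma}\label{lem:step}
As $s\to\infty$, uniformly for $\|v-\xi(s)\|\leq s^{-2}$,
$$T_{K_{-\eps},K_\eps}X_{-\eps}(s,v)=X_\eps\bigl(s+2e^{-s},\,v-e^{-s}g_\eps(s)\bigr)+O(e^{-s}s^{-2}).$$
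\end{lemma}
\begin{proof}
Let $\eta:=\eta_{-\eps}(s,v)=O(e^{-s})$. By Lemma~\ref{lem:normals}(b), $X_{-\eps}(s,v)$ has offset $(\eta,v)$ and reflection $Y:=\beta_{-\eps}(s)-(\eta,v)$ with respect to $K_{-\eps}$. Put
$$\sigma:=s-\eta+e^{-s}\ip{r_\eps}{d_\eps+v}=s+O(e^{-s}),$$
and write $Y-\alpha_\eps(\sigma)=(\zeta,w)$. Then
$$w=-d_\eps-v+O(e^{-s}),\qquad\zeta=-e^{-s}\ip{r_\eps}{d_\eps+v}=e^{-\sigma}\ip{r_\eps}{w}+O(e^{-2s}).$$
In particular $\|w+(1,\eps)\|\leq\frac1{10}+o(1)$. Lemma~\ref{lem:normals}(a) and nonexpansivity give $P_{K_\eps}Y=\alpha_\eps(\sigma)+O(e^{-2s})$. By \eqref{eq:T}, and since $\ip{r_\eps}{d_\eps}=2$, the left side of the assertion differs by $O(e^{-2s})$ from
\begin{equation}\label{eq:target}
 \bigl(s+2e^{-s}+e^{-s}\ip{r_\eps}{v},\ \tfrac12d_\eps+e^{-s}r_\eps+v\bigr).
\end{equation}
By the definition of $X_\eps$, the point $X_\eps(s+2e^{-s},v-e^{-s}g_\eps(s))$ equals \eqref{eq:target} plus $(e^{-s}\kappa,0)+O(e^{-2s})$. Here $\kappa=\ip{g_\eps(s)-g'_\eps(s)}{v}=O(s^{-2})$, as in the preceding proof.
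\end{proof}

\begin{theorem}[Oscillating offsets]\label{th:R3}
The sets $C_1:=K_{-1}$ and $C_2:=K_1$ in $\R^3$ have no cycle, and the offsets diverge for all $x_1$ in a nonempty open set.
\end{theorem}
\begin{proof}
Let $T:=T_{C_2,C_1}T_{C_1,C_2}$, $s_n:=\log(4n)$ and $Z_n:=X_{-1}(s_n,\xi(s_n))$. Take $n$ large and write $s=s_n$. Apply Lemma~\ref{lem:step} with $\eps=1$ at $(s,\xi(s))$. The new parameters $(s',v')$ satisfy $\|v'-\xi(s')\|=O(e^{-s})$, so the lemma applies again with $\eps=-1$. By nonexpansivity and \eqref{eq:g},
$$TZ_n=X_{-1}(s'',v'')+O(e^{-s}s^{-2}),$$
where
\begin{align*}
 s''&=s+4e^{-s}+O(e^{-2s})=s_{n+1}+O(e^{-2s}),\\
 v''&=\xi(s)+4e^{-s}\xi'(s)+O(e^{-s}s^{-2})=\xi(s_{n+1})+O(e^{-s}s^{-2}).
\end{align*}
The mapping $X_{-1}$ is Lipschitz on $[S,\infty[\,\times\{v:\|v\|\leq2\}$. Hence
$$\|TZ_n-Z_{n+1}\|=O\Bigl(\frac1{n\log^2n}\Bigr).$$
Choose $m$ with $s_m\geq S$ and $\sum_{n\geq m}\|TZ_n-Z_{n+1}\|<1/100$, and suppose $\|x_1-Z_m\|<1/100$. As $T$ is nonexpansive, $\|x^1_{j+1}-Z_{m+j}\|<1/50$ for all $j\geq0$. The iterates are thus unbounded, and by Fact~\ref{fact:BT} there is no cycle.

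By Lemma~\ref{lem:normals}(b) and nonexpansivity of $I-P_{C_1}$, the last coordinate of $u^1_{j+1}$ is within $1/50$ of $\sin\theta(s_{m+j})$. Since $\log s_n\to\infty$ with increments tending to zero, the latter sequence clusters at both of $\pm\sin\frac1{10}$. As $\sin\frac1{10}>\frac1{50}$, the offsets diverge.
\end{proof}

\section{Final Remarks}
The two components of a cyclic Douglas--Rachford iterate behave differently. The shadows inherit weak and norm convergence from the method of cyclic projections on every problem. The offsets always converge in norm on consistent problems, but on inconsistent ones they can destroy norm convergence even when cyclic projections terminate. If it is unknown whether the sets intersect, it is therefore the shadows that should be monitored.

We have not settled the following two questions.
\begin{enumerate}
\item The sets in Theorem~\ref{th:R3} are built from a function which oscillates infinitely often. Do the offsets always converge for convex semi-algebraic sets in $\R^d$?
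\item Suppose that $\inf_{x\in\H}\max_i d(x,C_i)=0$, but that the infimum is not attained. Must the offsets converge weakly?
\end{enumerate}

\end{document}
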